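\documentclass[11pt,twoside,letterpaper,reqno]{amsart}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\def\scan{\textsc{Scan}}
\def\sort{\textsc{Sort}}
\def\etal{\textsl{et al.\@}}
\def\paren#1{\ensuremath{\left({#1}\right)}}
\def\ceil#1{\ensuremath{\left\lceil{#1}\right\rceil}}
\def\floor#1{\ensuremath{\left\lfloor{#1}\right\rfloor}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[The Price of Determinism for Cache-Oblivious Selection]
{The Price of Determinism for Cache-Oblivious Selection in Sorted $X+Y$ Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Let $X$ and $Y$ be sorted arrays whose lengths $n>m\ge 4$ are powers
  of~2, and let $L=n/m$. Selection in $X+Y$ can be done in the optimal
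  time $O(m\lg L)$, and it can be done with $O(n/B)$ IOs, where $B$ is
  the block size. We prove that no deterministic algorithm does both.
  For $B\ge L$ and cache size at most $n/24$, a deterministic algorithm
  with running time $O(tm\lg L)$ needs
  $\Omega((n/B)(1+\lg L/\lg 2t))$ IOs. For randomized algorithms,
  $\lg 2t$ is replaced by $\lg tm$. Cache-oblivious algorithms attain
  both bounds for every $t\ge1$, and the lower bounds use no comparison
  or indivisibility assumption. It follows that for suitable $m$ every
  deterministic cache-oblivious algorithm loses a factor
  $\Omega(\lg n/\lg\lg n)$ at some block size, even with a tall cache,
  and that this loss is avoided either by knowing the block size or by
  randomization. We prove similar separations when the entries of $X$
  may be rearranged for free, and for black-box matrices with sorted
  rows.
\end{abstract}

\maketitle

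%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

In the \emph{selection problem} we are given a multi-set of numbers and
a rank~$k$, and we must report the number that would be in position $k$
if the multi-set were sorted. Without further structure this takes
linear time~\cite{blum73}. Now let $X[0..n-1]$ and $Y[0..m-1]$ be sorted
arrays with $m\le n$, and let the multi-set consist of the entries of
the matrix $A=X+Y$ given by
\[
  A[j][i]=X[i]+Y[j].
\]
For this case the \emph{FJ-algorithm} of Frederickson and
Johnson~\cite{fj84} needs only $O(m\lg(2n/m))$ time, which is optimal.
It is a standard tool in geometric optimization~\cite{as98}. We write
$L=n/m$ for the aspect ratio of~$A$, and we assume throughout that $m$
and $n$ are powers of~2 with $4\le m<n$.
\medskip

In the external-memory model~\cite{av88}, data moves between a disk and
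a cache of $M$ words in blocks of $B$ words, and each such transfer is
an \emph{IO}. Reading $s$ consecutive words costs $O(\scan(s))$ IOs,
where $\scan(s)=1+s/B$. An algorithm is
\emph{cache-oblivious}~\cite{frigo99} if it does not use the values of
$M$ and~$B$, and \emph{cache-aware} otherwise. The aim of
cache-oblivious design is a single algorithm that is optimal at every
level of a memory hierarchy. This includes the level $B=1$, where an IO
is an ordinary memory access. One often permits a \emph{tall-cache
assumption} such as $M\ge B^2$.

De~Berg and Thite~\cite{bt08} gave a deterministic cache-oblivious
version of the FJ-algorithm that uses $O(\scan(n))$ IOs and $O(n)$
time. For square matrices this is the best possible. For non-square
matrices it gives up the running time of the FJ-algorithm, because it
begins by permuting all of~$X$. They left open whether there is an
optimal algorithm for non-square matrices.
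\medskip

Our main result is that no deterministic cache-oblivious algorithm is
optimal. It follows from a tight trade-off between time and IOs.
Suppose that $B\ge L$, that $M\le n/24$, and that the cache holds at
least a suitable constant number of blocks. If the running time may
exceed that of the FJ-algorithm by a factor $t\ge1$, then the number of
IOs that is necessary and sufficient is
\[
  \Theta\paren{\frac nB\paren{1+\frac{\lg L}{\lg 2t}}}
  \ \text{ deterministically,}\qquad
  \Theta\paren{\frac nB\paren{1+\frac{\lg L}{\lg tm}}}
  \ \text{ with randomization}
\]
(Theorems~\ref{th:lower} and~\ref{th:upper}). The upper bounds are
cache-oblivious. The lower bounds hold for cache-aware algorithms that
may compute anything they like with the values they have read, and they
hold for the median of $X+Y$ with integer inputs below~$n$.

For example, take $n=m^{3/2}$, and consider the two levels $B=1$ and
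$B=n^{1/3}$, the latter with $M=B^2$. Every deterministic
cache-oblivious algorithm is a factor $\Omega(\lg n/\lg\lg n)$ worse
than a deterministic cache-aware algorithm at one of these levels. A
randomized cache-oblivious algorithm loses only a constant factor at
both. No tall-cache assumption, however strong, makes the deterministic
loss bounded (Theorem~\ref{th:price}).

The obstacle is not the cost of permuting~$X$. When $L=n^{\Omega(1)}$,
$B\le\sqrt L$, and $M/B$ is at most a small multiple of~$m$, a
time-optimal deterministic algorithm spends $\Omega(m\lg L)$ IOs even if
$X$ is supplied in an arbitrary data-independent layout of polynomial
size (Theorem~\ref{th:layout}). Nor is the phenomenon confined to
sublinear running times. Consider an $n\times n$ matrix defined by a
black-box operator that is monotone in only one argument. With a tall
cache, a randomized cache-oblivious algorithm can select from it within
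the sorting bound, and no deterministic one can
(Theorem~\ref{th:rows}).
\medskip

Several limits of cache-obliviousness are known. Bilardi and
Peserico~\cite{bp01} constructed computation graphs for which no schedule
is optimal on all hierarchies. Brodal and Fagerberg~\cite{bf03} showed
that optimal comparison-based sorting needs a tall cache, and that
permuting indivisible items has no optimal cache-oblivious algorithm
even with one. Like them, we play one block size against another.
Cache-obliviousness also costs a constant factor in
searching~\cite{bender11}, and extra space in range
reporting~\cite{ahz11}. On the other hand, the optimal randomized
cache-oblivious algorithm for multiple selection~\cite{bw23} has been
derandomized without asymptotic loss~\cite{bw24}. We know of no earlier
problem for which deterministic and randomized algorithms were shown to
differ in their ability to be cache-oblivious.

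Our adversary descends through nested subproblems, in the manner of the
multi-pass selection bound of Munro and Paterson~\cite{mp80}; see also
Chan~\cite{chan10}. Those bounds rely on limited working space, whereas
our algorithms may remember everything they have read. Wang, Lu, and
Chen~\cite{wlc26} study selection from sorted components that are read
in a single one-way scan. They exploit the same basic difficulty as we
do, namely that the answer is not known while the early components are
read. We allow any number of visits, in an order chosen by the
algorithm. Our upper bounds combine classical ideas: pruning by
representatives~\cite{fj82,fj84,ma85} and the sampling method of Floyd
and Rivest~\cite{fr75}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Model and the Known Algorithms}

Until Section~\ref{se:other}, each of $X$ and $Y$ is stored on disk in
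sorted order, one entry per word. The cache is initially empty, and
blocks are replaced optimally. All upper bounds assume $M\ge c_0B$ for a
sufficiently large constant~$c_0$. We use the following results.

\begin{theorem}[\cite{fj84}]\label{th:fj}
  An element of any given rank in $X+Y$ can be found deterministically
  in $O(m\lg L)$ time.
\end{theorem}

\begin{theorem}[\cite{bt08}]\label{th:bt}
  For two sorted arrays of length at most~$s$ and any monotone
  operator~$+$, a deterministic cache-oblivious algorithm selects an
  element of any given rank from their sum in $O(s)$ time and
  $O(\scan(s))$ IOs.
\end{theorem}

We also use that the standard selection algorithm~\cite{blum73} handles
an unsorted array of length $s$ in $O(s)$ time and $O(\scan(s))$ IOs; see
\cite{bt08,bw24}.
\medskip

For the lower bounds we need very little of the model. A \emph{probe} is
the first access to an entry of~$X$, whether to inspect it or to copy
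it. A probe takes at least one unit of time, and the input block
containing the entry must be in the cache. Loading a block does not by
itself probe its entries. The algorithm learns about $X$ only through
probes, and it must output the value of the desired element. Its next
probe may be any function of $M$, $B$, $k$, $Y$, its random bits, and the
values probed so far. When $B=1$, every probe costs an~IO.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower Bounds}\label{se:lower}

Divide $X$ into $m$ \emph{parts} of $L$ consecutive entries. Given sorted
lists $a_0,\ldots,a_{m-1}$ of length~$L$ with entries in
$\{0,\ldots,L-1\}$, we put one list in each part:
\begin{equation}\label{eq:embed}
  X[jL+i]=jL+a_j[i],\qquad Y[j]=jL
  \qquad(0\le j<m,\ 0\le i<L).
\end{equation}
Both arrays are sorted, and the entries of $X+Y$ are the numbers
$(j+j')L+a_j[i]$. Those with $j+j'=m-1$ form a shifted copy of the union
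of the lists. Of the others, exactly $Lm(m-1)/2$ lie below this copy and
the rest lie above it. Hence the \emph{median} of $X+Y$, the element of
rank $mn/2$, equals $(m-1)L$ plus the median of the lists, the element of
rank $mL/2$ in their union. So it suffices to study algorithms that find
the median of $m$ sorted lists.

A \emph{round} is a time interval during which at least $m/4$ different
lists are probed.

\begin{lemma}\label{le:round}
  If $L\le B\le M\le n/24$, then every round costs at least $n/(24B)$
  IOs.
\end{lemma}

\begin{proof}
A block meets at most $B/L+2\le 3B/L$ parts. A round therefore uses at
least $mL/(12B)=n/(12B)$ blocks of~$X$. At most $M/B\le n/(24B)$ of them
are in the cache when it starts.
\end{proof}

We will show that an algorithm with few probes needs many rounds. The
hard inputs have the following form. We say that the lists have
\emph{windows} of width $w$ and base~$v$, where $w$ is even, if there are
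positions $s_0,\ldots,s_{m-1}$ such that
\begin{enumerate}
\item[(i)] $a_j[s_j+x]=v+x$ for all $j$ and all $0\le x<w$, and
\item[(ii)] $\sum_j s_j=m(L-w)/2$.
\end{enumerate}
The window of list $j$ is $a_j[s_j..s_j+w-1]$, and $x$ is the
\emph{offset} of the entry $a_j[s_j+x]$. Entries before a window are at
most~$v$, and entries after it are at least $v+w-1$. By~(ii), the median
is the element of rank $mw/2$ among the window entries, which is
$v+w/2-1$.

The adversary lets the algorithm complete a round, and then looks for a
range of values in which few probes have landed. It moves the median
into this range by changing lists whose windows have not been seen. A
list whose window has been seen cannot be changed, but it becomes
available again once the window has shrunk past the probed entries. This
reuse of lists is what makes the bound tight.

\begin{lemma}\label{le:det}
  Suppose a deterministic algorithm finds the median of $m$ sorted lists
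  of length $L$ with at most $P$ probes. Then on some input its
  execution contains $R\ge1$ disjoint rounds, where
  \[
    P\ge mR\,L^{1/R}/16 .
  \]
  In particular, if $P\le tm\lg L$ with $t\ge 1$, then
  $R\ge \lg L/(10\lg 2t)$.
\end{lemma}

\begin{proof}
The adversary maintains an input that agrees with all answers given so
far. Between rounds, this input has windows whose width $w\ge2$ is a
power of~2, and
\begin{enumerate}
\item[(iii)] at most $m/4$ window entries have been probed in total.
\end{enumerate}
Initially $a_j[i]=i$, with $w=L$ and $v=0$.

Run the algorithm on the current input until it halts, or until it has
probed $m/4$ different lists since the end of the previous round.
By~(iii) there is then a set $T$ of exactly $m/2$ lists such that no
window entry of a list outside $T$ has ever been probed.

The algorithm cannot have halted. To see this, change all window entries
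of the lists outside $T$ to $v+w-1$. The lists remain sorted, and no
probed entry changes. Only $(m/2)(w-1)<mw/2$ window entries are now
smaller than $v+w-1$. So the median has changed from $v+w/2-1$ to
$v+w-1$, and the output would be wrong for one of the two inputs.

Thus the algorithm completes another round, say the $r$th, with
$P_r\ge m/4$ probes. Let $g_r$ be the power of 2 with
\[
  8P_r/m\le g_r<16P_r/m .
\]
If $g_r\ge w$, the adversary fixes the current input and stops.
Otherwise let $w'=w/g_r\ge2$, and divide the offsets $0,\ldots,w-1$ into
$g_r$ intervals of length~$w'$. At most $m/4+P_r\le 2P_r$ window entries
have been probed. So one of the intervals, say $[p,p+w')$, contains the
offsets of at most $2P_r/g_r\le m/4$ of them. The new windows have width
$w'$ and base $v+p$, and are placed as follows.
\begin{itemize}
\item In a list of $T$, the new window starts at offset~$p$ of the old
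  one. No entry changes.
\item In a list outside $T$, the new window starts at offset $w-w'-p$
  and is filled according to~(i). The entries of the old window before
  it are set to~$v$, and those after it to $v+w-1$.
\end{itemize}
The lists remain sorted, no probed entry changes, and (i) holds. The sum
$\sum_js_j$ grows by $(m/2)p+(m/2)(w-w'-p)=m(w-w')/2$, which
gives~(ii). Only lists of $T$ have probed window entries, so the choice
of $p$ gives~(iii).

Since $g_r\ge2$, the adversary stops after some number $R$ of rounds,
and then $g_1\cdots g_R\ge L$. The inequality of arithmetic and geometric
means yields $L\le(16P/(mR))^R$, which is the first claim. For the second
let $y=(\lg L)/R$. Then $2^y\le16ty\le 32t\,2^{y/2}$, so
$y\le10+2\lg t\le10\lg2t$.
\end{proof}

A randomized algorithm defeats this adversary, because a sample of the
lists reveals that half of them have been shifted. But a single unseen
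list can still move the median by about a $1/m$ fraction of the window.
This gives a weaker bound, which will also turn out to be tight.

\begin{lemma}\label{le:rand}
  Let $t\ge1$. Suppose that on every input a randomized algorithm finds
  the median of $m$ sorted lists of length $L$ with probability at least
  $2/3$, using at most $tm\lg L$ probes in expectation. Then on some
  input the expected number of disjoint rounds is at least $D/4$, where
  $D=\floor{(\lg L-1)/\lg g}$ and $g\ge2$ satisfies $\lg g=O(\lg tm)$.
\end{lemma}

\begin{proof}
Let $z=16tm$, let $Q$ be the power of 2 with $z^2\le Q<2z^2$, and set
$\gamma=8Q$ and $g=4m\gamma$. Then $g\le4z^3$. Since $z\ge64$ we get
$\lg g\le z$, and so
\begin{equation}\label{eq:Q}
  Q\ge16\,tm\lg g .
\end{equation}
We may assume $D\ge1$. Then $\lg L\le(D+1)\lg g\le2D\lg g$.

First we define a random input. Every list has nested index ranges of
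levels $0,\ldots,D$. A range of level $d$ has length $w_d=L/g^d$, which
is even, and its values lie in $[v_d,v_d+w_d-1]$. The range of level 0
is the whole list, and $v_0=0$. For each $d<D$ and each list~$j$, draw
$\zeta_{d,j}$ independently and uniformly from $\{0,\ldots,\gamma-1\}$,
and let $\sigma_d=\sum_j\zeta_{d,j}$. Define
\[
  u_{d,j}=\frac{w_d-w_{d+1}}2+w_{d+1}(\sigma_d-m\zeta_{d,j}),\qquad
  v_{d+1}=v_d+\frac{w_d-w_{d+1}}2+w_{d+1}\sigma_d .
\]
Since $m\gamma w_{d+1}=w_d/4$, both $u_{d,j}$ and $v_{d+1}-v_d$ lie in
$[0,w_d-w_{d+1}]$. In list~$j$, the range of level $d+1$ starts at offset
$u_{d,j}$ of the range of level~$d$. An entry at offset $x$ of the range
of level $d$ that is outside the range of level $d+1$ gets the value
\begin{equation}\label{eq:ramp}
  v_d+\min\{x+mw_{d+1}\zeta_{d,j},\ w_d-1\}.
\end{equation}
The entry at offset $x$ of a range of level $D$ gets the value $v_D+x$.

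At $x=u_{d,j}$, expression~(\ref{eq:ramp}) equals $v_{d+1}$. Hence the
entries before a range of level $d+1$ are smaller than $v_{d+1}$, those
after it are at least $v_{d+1}+w_{d+1}-1$, and the lists are sorted.
Moreover $\sum_ju_{d,j}=m(w_d-w_{d+1})/2$, so the ranges of level $D$
are windows in the sense of (i) and~(ii). The median is therefore
$v_D+w_D/2-1$. It occurs exactly once in list~0, inside the range of
level~$D$.

Extend the algorithm so that it ends with a binary search for its output
in list~0. The expected number of probes is now at most $2tm\lg L$. Number
the probes in order, and let $\tau_d$ be the number of the first probe
into a range of level~$d$, or $\infty$ if there is none. If the output is
correct, then $\tau_D<\infty$. \emph{Stage~$d$}, for $0\le d<D$, consists
of the probes $\tau_d,\ldots,\tau_{d+1}-1$; it may be empty. Call it
\emph{lucky} if $\tau_{d+1}<\infty$, the stage has fewer than $Q$ probes,
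and it misses at least one list.

We claim that stage $d$ is lucky with probability at most $Q/\gamma=1/8$.
Fix the random bits of the algorithm and all $\zeta_{d',j}$ with $d'<d$.
This fixes the ranges of level~$d$, all entries outside them,
and~$\tau_d$; assume $\tau_d<\infty$. Consider the execution on the
simpler input in which the ranges of level $d$ are filled entirely
by~(\ref{eq:ramp}). It agrees with the true execution up to and including
the choice of the position of probe~$\tau_{d+1}$. So if stage $d$ is
lucky, then for some $0\le i<Q$ the following happens in the simpler
execution: probes $\tau_d,\ldots,\tau_d+i-1$ miss some list, and probe
$\tau_d+i$ falls in a range of level $d+1$.

Fix~$i$. Follow the simpler execution, and expose $\zeta_{d,j}$ when one
of these $i$ probes falls in list~$j$. The exposed variables determine
the position of probe $\tau_d+i$, say in list~$j$, and the unexposed
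variables are still independent and uniform. Suppose $\zeta_{d,j'}$ is
unexposed, and fix all the others. Then $u_{d,j}$ is an affine function
of $\zeta_{d,j'}$, with slope $w_{d+1}$ if $j'\ne j$ and slope
$(1-m)w_{d+1}$ if $j'=j$. So the $\gamma$ possible ranges of level $d+1$
in list $j$ are disjoint, and the probe falls in the true one with
probability at most $1/\gamma$. Summing over $i$ proves the claim.

If $\tau_D<\infty$, then each stage is lucky, or has at least $Q$ probes,
or probes all lists. By~(\ref{eq:Q}), the expected number of stages of
the last kind is at least
\[
  \frac{2D}3-\frac D8-\frac{2tm\lg L}{Q}
  \ \ge\ \frac{2D}3-\frac D8-\frac D4\ \ge\ \frac D4 .
\]
Without the added binary search, each such stage still probes $m-1$
lists, so it is a round. The bound holds on average over the inputs, and
hence for some input.
\end{proof}

\begin{theorem}\label{th:lower}
  Let $t\ge1$ and $L\le B\le M\le n/24$. Consider algorithms, possibly
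  cache-aware, that find the median of $X+Y$ for sorted arrays with
  entries in $\{0,\ldots,n-1\}$.
  \begin{enumerate}
  \item[(a)] A deterministic algorithm that makes at most $tm\lg L$
    probes performs $\Omega((n/B)(1+\lg L/\lg2t))$ IOs on some input.
  \item[(b)] A randomized algorithm with error probability at most $1/3$
    that makes at most $tm\lg L$ probes in expectation performs
    $\Omega((n/B)(1+\lg L/\lg tm))$ expected IOs on some input.
  \end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from~(\ref{eq:embed}) and Lemmas~\ref{le:round}
and~\ref{le:det}. Part (b) follows in the same way from
Lemma~\ref{le:rand} if $D\ge1$. If $D=0$, then $\lg L=O(\lg tm)$ and we
only need the bound $\Omega(n/B)$. Take $m/2$ lists of zeros and $m/2$
lists of ones. Replacing any list of zeros by a list of ones changes the
median, so each list of zeros is probed with probability at least $1/3$.
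The expected number of lists probed is thus at least $m/6$, and a block
meets at most $3B/L$ of them.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Matching Algorithms}\label{se:upper}

We now show that both bounds of Theorem~\ref{th:lower} can be attained
cache-obliviously, for every rank and every monotone operator. We break
ties between entries of $A$ first by row and then by column. The entries
are then distinct, and rows and columns remain sorted.

A \emph{segment} of length~$w$, where $w\le L$ is a power of~2, consists
of $w$ consecutive entries of a row, starting at a column divisible
by~$w$. Its columns lie in one part of~$X$. We represent it by its row
$j$, its first column, the value $Y[j]$, and its minimum and maximum.
The algorithm maintains an array $S$ of disjoint segments of equal
length, ordered by part, and a rank $k$ such that the desired element is
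the $k$th smallest entry in these segments. The following form of the
pruning argument of~\cite{fj82,fj84,ma85} keeps $S$ small.

\begin{lemma}\label{le:prune}
  Let the segments of $S$ have length $w$ and maxima $r_1<\cdots<r_N$,
  let $r_0=-\infty$, and let $h=\ceil{k/w}$. Suppose that
  \begin{equation}\label{eq:ab}
    0\le a\le\max\{0,h-m-1\}\quad\text{and}\quad h\le b\le N .
  \end{equation}
  Let $S'$ consist of the segments with maximum greater than $r_a$ and
  minimum at most~$r_b$. Then $|S'|\le b-a+m$, and the $k$th smallest
  entry of $S$ is the $(k-aw)$th smallest entry of~$S'$.
\end{lemma}

\begin{proof}
For any value~$r$, each row has at most one segment whose minimum is at
most $r$ and whose maximum exceeds~$r$. Taking $r=r_b$ bounds $|S'|$.
Taking $r=r_a$ with $a\ge1$ shows that at most $(a+m)w\le(h-1)w<k$
entries are at most~$r_a$. On the other hand, at least $bw\ge k$ entries
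are at most~$r_b$. So the desired element lies in $(r_a,r_b]$. Exactly
$a$ discarded segments lie entirely below it, and the other discarded
segments lie entirely above it.
\end{proof}

To \emph{prune} $S$ means to apply Lemma~\ref{le:prune} with
$a=\max\{0,h-m-1\}$ and $b=h$, and to update $S$ and~$k$. This leaves at
most $3m$ segments. The deterministic algorithm is given in
Figure~\ref{fig:select}; its parameter $g\ge2$ is a power of~2.

\begin{figure}[t]
\hrule
\begin{center}
\textsc{Select}$(X,Y,k,g)$:
\begin{enumerate}
  \item[1.] Let $w:=L$. Prune the set of all $m^2$ segments of
        length~$L$, without listing it, to obtain~$S$.
  \item[2.] {\bf while} $w>1$ {\bf do}
        \begin{enumerate}
        \item[(a)] Let $g:=\min\{g,w\}$ and $w:=w/g$. Replace each
              segment in $S$ by its $g$ subsegments of length~$w$.
        \item[(b)] Prune $S$.
        \end{enumerate}
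  \item[3.] {\bf return} the $k$th smallest entry of $S$, found by
        standard selection.
\end{enumerate}
\end{center}
\hrule
\caption{Selection with branching factor $g$.}
\label{fig:select}
\end{figure}

\begin{lemma}\label{le:steps}
  Steps 1 and 3 of \textsc{Select} take $O(m)$ time and $O(\scan(n))$
  IOs. Each iteration of step~2 takes $O(mg)$ time and $O(\scan(n))$
  IOs.
\end{lemma}

\begin{proof}
As in~\cite{bt08}, a pointer that travels a total distance $s$ in an
array, in either direction, causes $O(\scan(s))$ IOs. Indeed, whenever it
leaves the blocks reserved for it, we load its current block and the two
neighboring ones, and it must travel distance $B$ before this happens
again.

The maxima of the segments of length $L$ form the $m\times m$ matrix
$X'+Y$, where $X'$ holds the last entry of each part. We extract $X'$ in
one sweep and find $r_a$ and $r_b$ by Theorem~\ref{th:bt}. Within a part,
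the surviving segments are those from the first row whose maximum exceeds
$r_a$ to the last row whose minimum is at most~$r_b$. Both row indices
are non-increasing from one part to the next. So two pointers into $Y$
find them, and a third lists the $O(m)$ survivors, with total time and
travel $O(m)$. The pointer into $X$ travels distance $O(n)$. This proves
the bound for step~1, and the bound for step~3 is immediate.

Step 2(a) reads $2g$ entries of $X$ for each of at most $3m$ segments.
Since $S$ is ordered by part, the pointer into $X$ travels $O(n)$ between
parts and $O(L)$ per segment, which is $O(n)$ in total. The subsegments
are produced in order of their parts. There are at most $3mg\le3n$ of
them, and step~2(b) consists of two standard selections and a scan.
\end{proof}

With randomization we need not generate all the subsegments.

\begin{lemma}\label{le:sample}
  If $2\le g\le\sqrt m/4$, then an iteration of step~2 can be replaced by
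  a randomized cache-oblivious procedure that is always correct, leaves
  at most $3m$ segments, and takes $O(m\lg g)$ expected time and
  $O(\scan(n))$ expected IOs.
\end{lemma}

\begin{proof}
Let $r_1<\cdots<r_N$ be the maxima of the $N=g|S|$ subsegments, and let
$h$ be as in Lemma~\ref{le:prune} for the subsegments. From each segment
of $S$, independently, pick a random subsegment and read its maximum. Use
standard selection to find the samples $\alpha$ and $\beta$ of ranks
$\floor{(h-3m)/g}$ and $\ceil{(h+3m)/g}$. We take $\alpha=-\infty$ or
$\beta=+\infty$ if the rank is out of range. By binary search in each
segment, count the number $a$ of maxima that are at most~$\alpha$, and
the number $b$ that are at most~$\beta$. Repeat this trial until
(\ref{eq:ab}) holds and $b-a\le10m$.

By Lemma~\ref{le:prune}, we may then keep only the at most $11m$
subsegments with maximum greater than $\alpha$ and minimum at
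most~$\beta$. They are consecutive in each segment, so we find them by
binary search. We list them and prune. A trial, as well as this final
step, takes $O(m\lg g)$ time. A binary search in a segment travels
distance $O(L)$, so each also takes $O(\scan(n))$ IOs.

It remains to show that a trial succeeds with probability at least
$1/2$. For $1\le i\le N$ let $Z_i$ be the number of samples that are at
most~$r_i$. This is a sum of at most $3m$ independent indicators, with
mean~$i/g$. Chebyshev's inequality gives
\[
  \Pr\bigl[\,|Z_i-i/g|\ge m/g\,\bigr]\le\frac{3g^2}{4m}\le\frac3{64}.
\]
So with probability at least $1/2$ we have $|Z_i-i/g|<m/g$ for each of
the indices $h\pm2m$ and $h\pm5m$ that lies in $[1,N]$. Assume this. If
$\alpha$ is finite, then $Z_{h-2m}>(h-3m)/g$, so $a\le h-2m$; otherwise
$a=0$. If $\beta$ is finite, then $Z_{h+2m}<(h+3m)/g$, so $b\ge h$;
otherwise $b=N$. Thus (\ref{eq:ab}) holds. If $h-5m\ge1$, then
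$Z_{h-5m}<(h-4m)/g<\floor{(h-3m)/g}$, so $a\ge h-5m$; and this is trivial
if $h-5m<1$. Symmetrically $b\le h+5m$. Hence $b-a\le10m$.
\end{proof}

\begin{theorem}\label{th:upper}
  For every $t\ge1$, selection in a sorted $X+Y$ matrix can be done
  cache-obliviously
  \begin{enumerate}
  \item[(a)] by a deterministic algorithm in $O(tm\lg L)$ time and
    $O(\scan(n)(1+\lg L/\lg2t))$ IOs;
  \item[(b)] by a randomized algorithm that is always correct, in
    $O(tm\lg L)$ expected time and $O(\scan(n)(1+\lg L/\lg tm))$ expected
    IOs.
  \end{enumerate}
  The IO bounds hold for all $B$ and all $M\ge c_0B$.
\end{theorem}

\begin{proof}
For (a), run \textsc{Select} with $2t\le g<4t$. There are
$\ceil{\lg L/\lg g}\le\lg L$ iterations, and Lemma~\ref{le:steps} gives
the bounds. This also proves (b) if $t\ge m$ or $m<64$. Otherwise use
Lemma~\ref{le:sample} with the largest admissible~$g$, for which
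$\lg g=\Theta(\lg m)=\Theta(\lg tm)$. The values of $\lg g$ in the
iterations sum to $\lg L$, so the expected time is $O(m\lg L)$.
\end{proof}

We can now determine the cost of serving two levels with one algorithm.
Fix $B\ge L$ and $M$ with $c_0B\le M\le n/24$. Say that a cache-oblivious
algorithm has \emph{overhead} $\rho\ge1$ if it performs at most
$\rho\,m\lg L$ IOs with block size 1 and cache size~$c_0$, and at most
$\rho\,n/B$ IOs with block size $B$ and cache size~$M$. For a randomized
algorithm we count expected IOs. A deterministic algorithm that is told
the block size meets both bounds with $\rho=O(1)$, by
Theorems~\ref{th:fj} and~\ref{th:bt}.

\begin{theorem}\label{th:price}
  Let $4\le L\le B$ and $c_0B\le M\le n/24$. The smallest overhead of a
  cache-oblivious algorithm for selection in sorted $X+Y$ matrices is
  \[
    \Theta\paren{\frac{\lg L}{\lg\lg L}}\ \text{ deterministically,}
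    \qquad
    \Theta\paren{1+\frac{\lg L}{\lg(m\lg L)}}\ \text{ with randomization.}
  \]
  In particular, no deterministic cache-oblivious algorithm is
  IO-optimal under an assumption of the form $M\ge f(B)$, whatever the
  function~$f$.
\end{theorem}

\begin{proof}
An algorithm with overhead $\rho$ makes at most $\rho\,m\lg L$ probes,
because its probes do not depend on the block size. Applying
Theorem~\ref{th:lower} with $t=\rho$ gives $\rho=\Omega(\lg L/\lg2\rho)$
in the deterministic case and $\rho=\Omega(\lg L/\lg\rho m)$ in the
randomized case. Either $\rho\ge\lg L$, or we may replace $\rho$ by
$\lg L$ in the denominators. This proves the lower bounds. For the upper
bounds use Theorem~\ref{th:upper}(a) with $t=\sqrt{\lg L}$, except that
in the randomized case with $m\ge\lg L$ we use
Theorem~\ref{th:upper}(b) with $t=1$.

The lower bounds did not use the cache size at block size~1. So for the
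last claim take $B=L$ and $M\ge\max\{f(B),c_0B\}$, choose $m$ so large
that $M\le n/24$, and let $L$ grow.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Other Layouts and Other Matrices}\label{se:other}

Lemma~\ref{le:det} does not refer to how the input is stored, and this
lets us apply it in two further settings.

Suppose first that $X$ has been rearranged in advance. A \emph{layout} of
size $s$ is a sequence of $s$ words on disk, each holding a copy of an
entry of~$X$. Which entry is stored where may depend on $m$, $n$, $M$,
and~$B$, but not on $k$ or on the input values. Examples are B-trees, the
van Emde Boas layout, and the partial bit reversal of~\cite{bt08}.

A good layout helps a cache-aware algorithm. For each power of two
$w\le L$, store in order the first and last entries of the consecutive
length-$w$ ranges of~$X$. This layout has size at most~$4n$. For
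$2\le B\le L$, run \textsc{Select} with $B/2<g\le B$. Splitting a segment
now reads $2g$ consecutive words, and $S$ occupies $O(m)$ blocks, so an
iteration costs $O(m)$ IOs. The total is $O(m\log_BL)$ IOs, which is
$O(m)$ when $B=\Theta(\sqrt L)$. The next theorem shows that a
time-optimal deterministic algorithm gets none of this benefit.

\begin{theorem}\label{th:layout}
  For all constants $c\ge1$ and $\delta>0$ there is an $\varepsilon>0$
  with the following property. Let $L\ge\max\{n^\delta,2^8\}$,
  $B\le\sqrt L$, $M\le\varepsilon mB$, and $t\ge1$, and let $X$ be given
  in any layout of size at most~$n^c$. Then every deterministic selection
  algorithm that makes at most $tm\lg L$ probes performs
  $\Omega(\varepsilon m\lg L/\lg2t)$ IOs on some input.
\end{theorem}

\begin{proof}
Let $L'$ be the largest power of 2 that is at most $L^{1/4}$. Then
$\lg L'\ge(\lg L)/8$. Cut each part of $X$ into intervals of length~$L'$,
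and choose one interval in each part, uniformly and independently. Let
$b=\floor{4c/\delta}+1$. A block meets $b$ chosen intervals only if some
$b$ of its entries, from different parts, all lie in chosen intervals.
This has probability at most $(BL'/L)^b\le L^{-b/4}<n^{-c}$. So we can
fix a choice for which every block of the layout meets fewer than $b$
chosen intervals.

Put $m$ lists of length $L'$ in the chosen intervals, adding $jL$ to
list~$j$ as in~(\ref{eq:embed}). Fill part $j$ with $jL$ before its
interval and with $jL+L-1$ after it, and let $Y[j]=jL$. For a rank $k$
that depends only on the chosen intervals, the $k$th smallest element of
$X+Y$ is $(m-1)L$ plus the median of the lists. The algorithm makes at
most $8tm\lg L'$ probes, so by Lemma~\ref{le:det} it has
$\Omega(\lg L/\lg2t)$ disjoint rounds on some input. Each round costs at
least $m/(4b)-M/B$ IOs, which is at least $\varepsilon m$ for
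$\varepsilon=1/(8b)$.
\end{proof}

As in Theorem~\ref{th:price}, it follows that under these conditions a
deterministic cache-oblivious algorithm loses a factor
$\Omega(\lg n/\lg\lg n)$ at $B=1$ or at $B=\floor{\sqrt L}$, whichever
layout it uses.
\medskip

Our second setting is a square one. Let $X$ and $Y$ each hold $n$
indivisible items, one per word, which can only be moved and copied. A
black box \emph{evaluates} the number $A[j][i]=X[i]\oplus Y[j]$ when both
items are in the cache. We are promised only that every row of $A$ is
sorted, and we call $A$ a \emph{row-sorted black-box matrix}. Selection
from $n$ sorted rows of length $n$ takes $\Theta(n\lg n)$
time~\cite{fj82}. So the natural goal is the sorting bound
$\sort(n)=\scan(n)(1+\log_Mn)$, which funnelsort~\cite{frigo99} attains
cache-obliviously for $M\ge B^2$. Our upper bound uses the
\emph{partitioner} of Brodal and Wild, a buffered binary tree that
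compares items only with pivots.

\begin{lemma}[{\cite[Lemma~3]{bw23}}]\label{le:partitioner}
  Let $M\ge B^2$. Given $\kappa-1$ sorted pivots, $N\ge\kappa^3$ items
  can be distributed cache-obliviously into the $\kappa$ buckets they
  define, using $O(N\lg\kappa)$ comparisons,
  $O(\kappa+(N/B)(1+\log_M\kappa))$ IOs, and $O(\kappa^2)$ working space
  besides the input and output.
\end{lemma}

\begin{lemma}\label{le:locate}
  Let $M\ge B^2$. Given a row-sorted black-box matrix and a
  value~$\alpha$, we can count the entries that are at most $\alpha$ in
  every row, cache-obliviously, with $O(n\lg n)$ evaluations and
  $O(\sort(n))$ IOs.
\end{lemma}

\begin{proof}
The \emph{boundary} of a row is the first column whose entry
exceeds~$\alpha$, or the last column if there is none. A recursive call
receives a range of $N$ columns and at most $N$ rows whose boundaries lie
in this range. Initially $N=n$. If $N<8$, the call evaluates all its
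entries and appends the counts to the output. Otherwise it cuts the range
into $\kappa=2^{\floor{(\lg N)/3}}$ equal subranges. One evaluation
decides whether the boundary of a row lies beyond a given column. So
Lemma~\ref{le:partitioner} distributes the rows to the subranges, after
we temporarily pad them with copies to $N$ rows. The rows of each
subrange are split into as few groups of size at most $N/\kappa$ as
possible, and we recurse on each group.

Suppose there are $C_\ell$ calls at depth~$\ell$, each with $N_\ell$
columns. Then $\lg N_\ell\le(4/5)^\ell\lg n$. Also
$C_{\ell+1}\le (N_\ell/N_{\ell+1})C_\ell+n/N_{\ell+1}$, so
$C_\ell N_\ell\le(\ell+1)n$. A call makes $O(N\lg N)$ evaluations itself.
Since $\sum_\ell(\ell+1)(4/5)^\ell$ converges, the total is $O(n\lg n)$.

For a suitable constant~$c_1$, a call with $N<M/c_1$ fits in the cache
together with its descendants, and costs $O(\scan(N))$ IOs in all. Any
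other call has $B=O(\sqrt N)$ and itself performs $O((N/B)\log_MN)$ IOs.
By the same series, these costs sum to $O(\sort(n))$. If the calls first
fit at depth $\ell\ge1$, then $N_\ell\ge N_{\ell-1}^{2/3}=\Omega(B)$. So
they cost $O((\ell+1)n/B)$ IOs together, which is within a constant
factor of our bound for depth $\ell-1$.
\end{proof}

\begin{theorem}\label{th:rows}
  Consider selection in $n\times n$ row-sorted black-box matrices.
  \begin{enumerate}
  \item[(a)] For $M\ge B^2$, a randomized cache-oblivious algorithm that
    is always correct needs $O(n\lg n)$ evaluations and $O(\sort(n))$ IOs
    in expectation.
  \item[(b)] For all $t\ge1$ and $B\le M\le n/8$, a deterministic
    algorithm that evaluates at most $tn\lg n$ distinct entries performs
    $\Omega((n/B)\lg n/\lg2t)$ IOs on some input.
  \end{enumerate}
  Consequently, every deterministic cache-oblivious algorithm exceeds
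  $\sort(n)$ by a factor $\Omega(\lg n/\lg\lg n)$ for some $M$ and $B$
  with $M\ge B^2$.
\end{theorem}

\begin{proof}
For (a), break ties as in Section~\ref{se:upper} and maintain an interval
$(\alpha,\beta]$ containing the desired element. Call the $C$ entries in
this interval \emph{candidates}, and let $k'$ be the rank of the desired
element among them. Lemma~\ref{le:locate} and a sort give the range of
candidates in each row, and hence $C$ and~$k'$. A constant number of
sorts and scans then suffices to evaluate any $O(n)$ candidates, given
their positions in row-major order.

Draw $n$ candidates uniformly and independently, and take the samples of
ranks $\floor{k'n/C-3\sqrt n}$ and $\ceil{k'n/C+3\sqrt n}$ as new
endpoints, keeping the old endpoint if a rank is out of range. The number
of samples up to a fixed candidate deviates from its mean by $2\sqrt n$
or more with probability at most $1/16$. Applying this to four
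candidates, as in Lemma~\ref{le:sample}, shows that with probability at
least $1/2$ the new interval contains the desired element and
$O(1+C/\sqrt n)$ candidates. We check this by Lemma~\ref{le:locate} and
repeat if necessary. Starting from $C=n^2$, two successful trials leave
$O(n)$ candidates. We evaluate them and apply standard selection.

For (b), apply Lemma~\ref{le:det} with $m=L=n$, taking the rows as lists
and first evaluations as probes. A round needs $n/4$ different items
of~$Y$. At most $n/8$ of them are in the cache when it starts, and an IO
brings in at most~$B$. So a round costs at least $n/(8B)$ IOs.

Finally, suppose a deterministic cache-oblivious algorithm performs at
most $\rho\,\sort(n)$ IOs for all tall caches. With $B=1$ and $M=c_0$,
each IO makes only $O(1)$ new entries available for evaluation. So the
algorithm evaluates $O(\rho\,n\lg n)$ distinct entries. Part (b) with
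$M=\Theta(\sqrt n)$ and any $B\le\sqrt M$ now gives
$\rho=\Omega(\lg n/\lg2\rho)$, and hence $\rho=\Omega(\lg n/\lg\lg n)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

We determined the trade-off between time and IOs for selection in sorted
$X+Y$ matrices, for deterministic and for randomized algorithms, when
$B\ge n/m$ and $c_0B\le M\le n/24$. It shows that the result of de~Berg
and Thite for square matrices has no deterministic analogue for matrices
of unbounded aspect ratio. Randomization removes the loss at these block
sizes exactly when $\lg(n/m)=O(\lg m)$.

Two questions remain. The first is how many random bits are needed. One
may ask whether an algorithm with $r$ random bits obeys the same
trade-off with denominator $\lg2t+\min\{r,\lg m\}$; our theorems give
only the cases of no randomness and unlimited randomness. The second is
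whether the separation of Theorem~\ref{th:rows} occurs for a concrete
geometric problem, in which the rows are described by coordinates that
the algorithm may inspect.

\begin{thebibliography}{99}

\bibitem{ahz11}
P.~Afshani, C.~Hamilton, and N.~Zeh.
Cache-oblivious range reporting with optimal queries requires superlinear space.
\emph{Discrete Comput. Geom.} 45(4), 2011.

\bibitem{as98}
P.~K. Agarwal and M.~Sharir.
Efficient algorithms for geometric optimization.
\emph{ACM Comput. Surv.} 30(4), 1998.

\bibitem{av88}
A.~Aggarwal and J.~S. Vitter.
The input/output complexity of sorting and related problems.
\emph{Commun. ACM} 31(9), 1988.

\bibitem{bender11}
M.~A. Bender, G.~S. Brodal, R.~Fagerberg, D.~Ge, S.~He, H.~Hu, J.~Iacono, and A.~L\'opez-Ortiz.
The cost of cache-oblivious searching.
\emph{Algorithmica} 61(2), 2011.

\bibitem{bt08}
M.~de~Berg and S.~Thite.
Cache-oblivious selection in sorted $X+Y$ matrices.
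arXiv:0804.0936, 2008.

\bibitem{bp01}
G.~Bilardi and E.~Peserico.
A characterization of temporal locality and its portability across memory hierarchies.
In \emph{Proc. ICALP}, 2001.

\bibitem{blum73}
M.~Blum, R.~W. Floyd, V.~Pratt, R.~L. Rivest, and R.~E. Tarjan.
Time bounds for selection.
\emph{J. Comput. Syst. Sci.} 7(4), 1973.

\bibitem{bf03}
G.~S. Brodal and R.~Fagerberg.
On the limits of cache-obliviousness.
In \emph{Proc. STOC}, 2003.

\bibitem{bw23}
G.~S. Brodal and S.~Wild.
Funnelselect: Cache-oblivious multiple selection.
In \emph{Proc. ESA}, 2023.

\bibitem{bw24}
G.~S. Brodal and S.~Wild.
Deterministic cache-oblivious funnelselect.
arXiv:2402.17631, 2024.

\bibitem{chan10}
T.~M. Chan.
Comparison-based time-space lower bounds for selection.
\emph{ACM Trans. Algorithms} 6(2), 2010.

\bibitem{fr75}
R.~W. Floyd and R.~L. Rivest.
Expected time bounds for selection.
\emph{Commun. ACM} 18(3), 1975.

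\bibitem{fj82}
G.~N. Frederickson and D.~B. Johnson.
The complexity of selection and ranking in $X+Y$ and matrices with sorted columns.
\emph{J. Comput. Syst. Sci.} 24(2), 1982.

\bibitem{fj84}
G.~N. Frederickson and D.~B. Johnson.
Generalized selection and ranking: Sorted matrices.
\emph{SIAM J. Comput.} 13(1), 1984. Erratum in 19(1), 1990.

\bibitem{frigo99}
M.~Frigo, C.~E. Leiserson, H.~Prokop, and S.~Ramachandran.
Cache-oblivious algorithms.
In \emph{Proc. FOCS}, 1999.

\bibitem{ma85}
A.~Mirzaian and E.~Arjomandi.
Selection in $X+Y$ and matrices with sorted rows and columns.
\emph{Inform. Process. Lett.} 20(1), 1985.

\bibitem{mp80}
J.~I. Munro and M.~S. Paterson.
Selection and sorting with limited storage.
\emph{Theoret. Comput. Sci.} 12, 1980.

\bibitem{wlc26}
S.~Wang, Z.~Lu, and J.~Chen.
The price of order in the logarithmic method.
arXiv:2608.06388, 2026.

\end{thebibliography}

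\end{document}
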